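# Robust dimension reduction with unknown location and scatter: a polynomial-time bias curve and a matching statistical query bound

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62F35, 62G35, 68Q17

*Keywords:* Central space; Ellipticity; Maximum bias; Sliced inverse regression; Statistical queries

## Abstract

We study how much of the central space can be recovered efficiently under Huber contamination at any level $\varepsilon<1$. The $p$ predictors follow an elliptical normal scale mixture, possibly without moments. The location, scatter, mixing law and link are unknown. The link and mixing law stay fixed as $p$ grows, and the eigenvalues of the scatter lie in a fixed positive interval. We define curves $b_m(\varepsilon)$ through a moment problem that does not involve $p$. For $m\ge2$, a polynomial-time weighted inverse regression uses $O(p^m)$ observations to find a subspace of bounded dimension that contains the central space up to an error arbitrarily close to $b_m(\varepsilon)$. Statistical query algorithms with polynomially many queries cannot do better at sample size $p^{m+1-\eta}$, for any $\eta>0$. This converse holds at continuity points of $b_m$, when the eigenvalue interval is wide enough and the reciprocal mixing variable has all moments, as for normal, $t$ and Cauchy predictors. We deduce bounds on the breakdown point and identify the sample exponent at which the bias vanishes with $\varepsilon$.

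## 1. Introduction

A regression with many predictors becomes manageable when a few linear combinations carry all the information about the response. Sufficient dimension reduction [3] looks for a matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^{\mathrm T}X. \tag{1}$$

The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$, and we write $d$ for its dimension.

Sliced inverse regression [18] estimates this space from slice means, which a few bad observations can ruin. Contour projection [19] and weighted canonical correlation [23] limit the effect of outliers. Dong, Yu and Zhu [13] pointed out that these remedies can amplify inliers, the erroneous observations that lie inside the data cloud. They proposed radially weighted slice means and slice medians, proved them unbiased for elliptical predictors, and demonstrated their resistance numerically.

This leaves the question of how much resistance is possible. Radial weights do not settle it, since contamination placed at a typical radius keeps a typical weight and can move a slice mean by order $\varepsilon\sqrt p$. Moreover, the location and scatter that define the radius must be learned from the same contaminated data.

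We work with the model

$$X=\mu+S\,\Gamma^{1/2}G,\qquad Y\mid(S,G)\sim F(\cdot\mid SA^{\mathrm T}G). \tag{2}$$

Here $G\sim N(0,I_p)$, the scale $S>0$ is independent of $G$, and $A\in\mathbb R^{p\times d}$ has orthonormal columns. The link $F$ is any Markov kernel from $\mathbb R^d$ to $\mathbb R$ with no redundant direction, so that $\mathcal S_{Y|X}=\operatorname{Span}(\Gamma^{-1/2}A)$. The dimension $d$, the link and the law of $S$ do not change with $p$.

Outliers and inliers are both covered by Huber's model [15]. We observe an independent sample from

$$(1-\varepsilon)P+\varepsilon Q, \tag{3}$$

where $P$ is the law of $(Y,X)$ in (2) and $Q$ is arbitrary. Let $\mathcal P(\kappa,\varepsilon)$ be the class of laws (3) with arbitrary $\mu$ and $A$ and with $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$.

When $\varepsilon$ is large, $Q$ may be a competing regression, and no method can decide which one is genuine. A reduction satisfying (1) may still be found by keeping the directions of both. We therefore allow any subspace $\mathcal U$ of bounded dimension and measure what it misses:

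$$R(\mathcal U)=A^{\mathrm T}(I-P_{\Gamma^{1/2}\mathcal U})A,\qquad \ell(\mathcal U)=\|R(\mathcal U)\|^{1/2}. \tag{4}$$

The loss $\ell$ is the sine of the largest angle between a central direction and $\mathcal U$, on the standardized scale. It vanishes exactly when $\mathcal U\supseteq\mathcal S_{Y|X}$.

In this paper we give a formula $b_m(\varepsilon)$ for the loss attainable at each sample exponent. For $m\ge2$ it is attained in polynomial time from $O(p^m)$ observations (Theorem 1). Statistical query algorithms cannot improve on it below sample exponent $m+1$, provided that $1/S$ has all moments, $\kappa$ is large enough and $b_m$ is continuous at $\varepsilon$ (Theorem 2). When $b_m(0+)=0$ and $\varepsilon$ is small, the output can be reduced to dimension exactly $d$ (Theorem 3).

For clean data, computational sample exponents have been studied for normal predictors [4,5] and spherical predictors [16]. Diakonikolas et al. [7,8] allow corrupted responses with standard normal predictors, and obtain upper and lower bounds whose exponents agree up to constant factors. Das, Chatterjee and Batra [6] also allow a small fraction of adversarially replaced predictors, for a class of known single-index links under a standard normal design. Quadratic sample barriers caused by an unknown covariance are known for covariance estimation [11] and linear regression [1,12]. Our bounds agree in both the exponent and the value of the bias, for every link and with the standardization unknown. Techniques taken from earlier work are credited where they are used.

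We write $P_U$ for the projection onto $U$ and $\gamma$ for the standard normal law. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. The vector $h(x)$ lists the orthonormal Hermite polynomials $h_\alpha(x)$ of degree at most $m$. Constants $c,C>0$ do not depend on $p$ or $n$.

## 2. Inverse regression with polynomial weights

Suppose that a subspace with residual matrix $R$ has already been found, where $0\preceq R\preceq I_d$. The index then splits into a known part and a missing part. To describe this, let $V=(V_1,V_2)\in\mathbb R^{2d}$ and $W\in\mathbb R^d$ be standard normal, with $S,V,W$ independent, and let

$$Y\mid(S,V,W)\sim F\big(\cdot\mid S\{(I-R)^{1/2}V_1+R^{1/2}W\}\big),\qquad T=(Y,S,V).$$

The variable $T$ is available for slicing, because the radius reveals $S$ when $p$ is large. The block $V_2$ represents retained directions that are irrelevant to $Y$.

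If the predictors are standardized with the wrong location and scatter, the missing part appears as

$$W_\theta=NW+JV+a/S,\qquad \theta=(N,J,a),$$

where $N\in\mathbb R^{d\times d}$ is invertible, $J\in\mathbb R^{d\times2d}$ and $a\in\mathbb R^d$.

Let $\mathcal Q_m$ be the compact convex set of nonnegative polynomials $q$ of degree at most $2m$ with $\int q\,d\gamma=1$. Define

$$\Lambda_m(R,\theta)=E\Big[\max_{q\in\mathcal Q_m}E\{q(W_\theta)\mid T\}\Big]\in[1,\infty], \tag{5}$$

$$b_m(\varepsilon)=\sup\big\{\|R\|^{1/2}:\ (1-\varepsilon)\Lambda_m(R,\theta)\le1\text{ for some }\theta\big\}. \tag{6}$$

To interpret (6), suppose that the contaminated residual has normal moments through order $2m$ in every slice. Then any choice of weights $q\in\mathcal Q_m$, one per slice, averages to one. But the clean observations alone can contribute $(1-\varepsilon)\Lambda_m$, and contamination cannot contribute a negative amount. Thus the missing directions cannot be disguised when $(1-\varepsilon)\Lambda_m>1$.

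Nonnegative univariate polynomials are sums of squares, so for $d=1$,

$$\Lambda_m(R,\theta)=E\,\lambda_{\max}\big[E\{h(W_\theta)h(W_\theta)^{\mathrm T}\mid T\}\big]. \tag{7}$$

The entries of this matrix are inverse conditional moments of order at most $2m$.

## 3. Sample estimation

The estimator takes as inputs $m\ge2$, a bound $\kappa$ and an integer slicing parameter $H$. Put $\lambda=H^{-3}$, and divide the sample into $H^{12}+1$ equal batches.

From the first batch, Lemma 2 in the Appendix computes a bounded list of rough pilots $(\hat\mu,\hat\Gamma)$. For each pilot, start with any subspace $U$ of dimension $H$. Apply the following steps to each remaining batch in turn, writing $n$ for the batch size.

**Step 1.** Set $Z_i=\hat\Gamma^{-1/2}(X_i-\hat\mu)$ and $x_i=\chi_iZ_i/\|Z_i\|$, where the $\chi_i$ are independently generated chi variables with $p$ degrees of freedom. A zero vector is given an arbitrary direction.

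**Step 2.** Divide each of the ranges of $\arctan Y$ and $\arctan(\|Z\|/\sqrt p)$ into $H$ equal intervals. Divide the ball of radius $(H\dim U)^{1/2}$ in $U$ into grid pieces of diameter at most $1/H$, and count its exterior as one more piece. Sort the observations into cells $\mathcal I$ by their two intervals and the piece containing $P_Ux_i$.

**Step 3.** Let $h_i=h(P_{U^\perp}x_i)$, with Hermite polynomials taken on $U^\perp$. For a polynomial $g$ on $U^\perp$, let $\Sigma(g)=\int g\,hh^{\mathrm T}d\gamma$. In each cell, maximize

$$\frac1n\sum_{i\in\mathcal I}w_i-\lambda\|g\|_2-\frac1\lambda\Big\|\frac1n\sum_{i\in\mathcal I}w_ih_ih_i^{\mathrm T}-\Sigma(g)\Big\| \tag{8}$$

over weights $w_i\in[0,1]$ and polynomials $g$ of degree at most $2m$. Call the optimal polynomial $g_{\mathcal I}$.

**Step 4.** Form the kernel matrix

$$K=\sum_{\mathcal I:\,g_{\mathcal I}\ne0}\frac1{\|g_{\mathcal I}\|_2}\int\nabla g_{\mathcal I}\nabla g_{\mathcal I}^{\mathrm T}\,d\gamma .$$

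Add to $U$ the span $U'$ of its eigenvectors with eigenvalue above $\lambda^2$.

The estimate $\hat{\mathcal U}$ is the sum, over all pilots, of the final spaces $\hat\Gamma^{-1/2}U$.

Step 1 is a randomized contour projection [19]. The scheme of slicing on the current subspace and enlarging it through gradients of fitted polynomials comes from [7,8]. The new element is the convex program (8). It retains almost all the clean observations while forcing the weighted moments to resemble those of a signed density with bounded $L^2$ norm.

**Theorem 1.** *Assume model (2). Let $m\ge2$ and $0\le\varepsilon<1$, and let $\kappa$ satisfy $1-\varepsilon\ge1/\kappa$ and $\Pr(S\le\kappa)\ge1/2$. For every $\delta>0$ and all sufficiently large $H$, there is a constant $C$ with the following property. If $p\ge C$ and the sample size is at least $Cp^m$, then under every law in $\mathcal P(\kappa,\varepsilon)$,*

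$$\Pr\{\ell(\hat{\mathcal U})\le b_m(\varepsilon)+\delta\}\ge1-\delta .$$

*The dimension of $\hat{\mathcal U}$ is at most $C$, and the number of arithmetic operations is polynomial in the sample size.*

The required $H$ and the constant $C$ depend on the link and on the law of $S$. Apart from the choice of $H$ and $\kappa$, the procedure uses neither, and it does not use $d$ or $\varepsilon$.

## 4. A matching lower bound

We use the statistical query model of [14], a standard setting for computational lower bounds. An algorithm adaptively submits functions $\phi(Y,X)\in[0,1]$. If $\phi$ has mean $v$ under the observed law, an oracle of sample size $n$ may return any number within

$$\max\{1/n,\ \sqrt{v(1-v)/n}\}$$

of $v$. Computation between queries is unrestricted. Write $b_m(\varepsilon-)$ for the left limit of the nondecreasing function $b_m$.

**Theorem 2.** *Assume model (2) with $E(S^{-k})<\infty$ for every $k$. Let $m\ge1$, $0<\varepsilon<1$ and $b<b_m(\varepsilon-)$. For all sufficiently large $\kappa$ and every $\eta>0$, the following holds. Suppose that an algorithm makes $p^{O(1)}$ queries to an oracle of sample size $n\le p^{m+1-\eta}$ and returns a subspace $\mathcal U$ of dimension $o(p)$. Then there are laws in $\mathcal P(\kappa,\varepsilon)$ and valid oracles for which*

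$$\Pr\{\ell(\mathcal U)>b\}\to1\qquad(p\to\infty).$$

*This is so even if the algorithm knows $F$, $\varepsilon$ and the law of $S$.*

Theorems 1 and 2 give the same bias for all but countably many $\varepsilon$. The contamination built in the proof explains why the radius is not enough for screening. At a given scale $S$, the contaminating points lie at Mahalanobis distance about $S\sqrt p$, as clean points do. They are radial inliers whose hidden coordinates cancel the informative inverse moments.

## 5. Breakdown points and sample sizes

Formula (6) gives a ceiling on the breakdown point that no strength of signal can raise. For univariate Hermite polynomials, put $c_m=\sum_{j\le m}h_j(0)^2$. Thus $c_1=1$, $c_2=c_3=3/2$ and $c_4=c_5=15/8$.

**Corollary 1.** *In every model (2), $b_m(\varepsilon)=1$ for $\varepsilon>1-1/c_m$. If $d=1$ and $Y$ is a one-to-one function of the index, then $b_2(\varepsilon)=b_3(\varepsilon)=0$ for $\varepsilon<1/3$.*

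In the setting of Theorem 2, any positive contamination can therefore hide a central direction completely when $n\le p^{2-\eta}$. Contamination above $1/3$ can do so when $n\le p^{4-\eta}$.

Next let $k^*$ be the least $k$ such that, for every $R\ne0$, the conditional moments of $W$ given $T$ through order $k$ are not almost surely all standard normal. Set $k^*=\infty$ if there is no such $k$. This is the counterpart in model (2) of the generative exponents of [4,5].

**Corollary 2.** *We have $b_m(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $m\ge\max(2,\lceil k^*/2\rceil)$.*

At this exponent the central space itself can be estimated.

**Theorem 3.** *Assume model (2) with $d$ known, and let $m\ge\max(2,\lceil k^*/2\rceil)$. For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. For every $\kappa$, there are a constant $C$ and a polynomial-time estimator of dimension exactly $d$ whose loss is at most $\delta$ with probability at least $1-\delta$. This holds uniformly over $\mathcal P(\kappa,\varepsilon_0)$ whenever $p\ge C$ and $n\ge Cp^m$.*

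Note that $\varepsilon_0$ does not depend on the condition number of the scatter.

## 6. Discussion

The weights of [13] are functions of the radius chosen in advance. Choosing the weights jointly within slices, by (8), attains the curve (6) against every combination of outliers and inliers in Huber's model.

The results have several limits. Theorem 2 concerns statistical query algorithms and is not an unconditional bound on all polynomial-time methods. Our estimator reads the sample directly, and we do not claim that it can be run with an oracle of the same sample size. The constants in Theorem 1 come from compactness and may be very large. Finally, we have not determined the exact bias for estimates of dimension exactly $d$, or for a prescribed small $\kappa$.

## Appendix. Proofs

### A.1. Preliminary lemmas

**Lemma 1.** *The quantity (5) is the supremum of $E\min\{q_T(W_\theta),L\}$ over $L<\infty$ and continuous maps $t\mapsto q_t\in\mathcal Q_m$. The law of $(T,W_\theta)$ is weakly continuous in $(R,\theta)$. Hence $\Lambda_m$ is lower semicontinuous. These statements also hold when $N$ is allowed to be singular.*

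**Proof.** Exhaust a countable dense subset of $\mathcal Q_m$ by finite sets. By monotone convergence, (5) is the supremum over $L$ and over measurable maps with finitely many values. Such a map is a limit in probability of continuous maps into the convex hull of its values, and bounded convergence gives the first claim.

For the second, put $\xi=(I-R)^{1/2}V_1+R^{1/2}W$ and $\xi'=-R^{1/2}V_1+(I-R)^{1/2}W$. This transformation is orthogonal, and the law of $(Y,S,\xi,\xi',V_2)$ does not depend on $R$. Inverting it expresses $(T,W_\theta)$ continuously in $(R,\theta)$ on one probability space. ∎

Put $\sigma^2=\operatorname{tr}\Gamma/p$.

**Lemma 2.** *Under the conditions of Theorem 1, there is $L=L(\kappa)$ such that $Cp^2$ observations yield, in polynomial time, a list of at most $L$ pilots with the following property. With probability tending to one, some pilot satisfies, after a common rotation of $G$ and $A$,*

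$$\hat\Gamma^{-1/2}(X-\hat\mu)=\sigma Sx^\circ,\qquad x^\circ=MG+a_0/S, \tag{A.1}$$

*for clean $X$, where $M$ is symmetric, $L^{-1}I\preceq M\preceq LI$, $\|M^2-I\|_F\le L$ and $\|a_0\|\le L$.*

**Proof.** We use the list-decoding theorem of Charikar, Steinhardt and Valiant [2]. Suppose that a law on $\mathbb R^k$ has a mixture component of weight at least $\alpha$ and covariance at most $s^2I$. From $n\ge Ck/\alpha$ observations, a polynomial-time algorithm returns $O(1/\alpha)$ vectors. With probability $1-e^{-\Omega(\alpha n)}$, one of them is within $Cs\{\log(2/\alpha)/\alpha\}^{1/2}$ of the mean of that component.

Clean observations with $S\le\kappa$ form a component of weight at least $1/(2\kappa)$, with mean $\mu$ and covariance at most $\kappa^3I$. This gives the list of locations.

For the scatter we use spatial signs, as in [20]. Pair the observations and rescale each difference to length $\sqrt p$. Let $\Gamma_0=\Gamma/\sigma^2$. Clean pairs have weight at least $\kappa^{-2}$ and give

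$$y=\sqrt{p/\rho}\;\Gamma_0^{1/2}\omega,\qquad \rho=\omega^{\mathrm T}\Gamma_0\omega\in[\kappa^{-2},\kappa^2],$$

with $\omega$ uniform on the unit sphere. The map $\omega\mapsto y$ is $C\sqrt p$-Lipschitz, and $E(yy^{\mathrm T})\preceq CI$. For symmetric $\Xi$, the Poincaré inequality on the sphere gives

$$\operatorname{var}(y^{\mathrm T}\Xi y)\le CE\|\Xi y\|^2\le C\|\Xi\|_F^2.$$

It also gives $\operatorname{var}(\rho)\le C/p$, while $E\rho=1$. Hence, for unit $v$,

$$|E(v^{\mathrm T}y)^2-v^{\mathrm T}\Gamma_0v|=\big|E\{p(v^{\mathrm T}\Gamma_0^{1/2}\omega)^2(\rho^{-1}-1)\}\big|\le Cp^{-1/2},$$

so $\|E(yy^{\mathrm T})-\Gamma_0\|_F\le C$.

Apply list decoding to the vectors $yy^{\mathrm T}$, and project each candidate onto the convex set $\{\kappa^{-2}I\preceq\cdot\preceq\kappa^2I\}$. One result is within Frobenius distance $C$ of $\Gamma_0$. Take all pairs from the two lists. The polar decomposition of $\hat\Gamma^{-1/2}\Gamma_0^{1/2}$ gives (A.1). ∎

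The duality in the next lemma is of the kind used in dense model theorems [21].

**Lemma 3.** *Let $(z_i,e_i)\in\mathbb R^k\times\{0,1\}$, $i\le n$, be independent and identically distributed, with $\Pr(e_i=1,z_i\in\cdot)\le\pi\gamma(\cdot)$. Let $L_1\ge\pi$ be a positive integer, and write $h_i=h(z_i)$. If $k\ge C_m$ and $n\ge C_mk^m$, there is a random $\tau\ge0$ with $E\tau\le C_mL_1(k^m/n)^{1/2}$ and the following property. For all $u_i\in[0,e_i]$, some polynomial $g$ of degree at most $2m$ satisfies*

$$\|g\|_2\le\pi,\qquad\Big\|\frac1n\sum_iu_ih_ih_i^{\mathrm T}-\Sigma(g)\Big\|\le\tau .$$

**Proof.** Write $f_\Xi=h^{\mathrm T}\Xi h$ and set

$$\tau=\sup_{\|\Xi\|_*\le1}\Big\{\frac1n\sum_ie_i|f_\Xi(z_i)|-E\,e_1|f_\Xi(z_1)|\Big\}.$$

By the minimax theorem, the smallest operator norm attainable with $\|g\|_2\le\pi$ equals

$$\max_{\|\Xi\|_*\le1}\Big\{\frac1n\sum_iu_if_\Xi(z_i)-\pi\|f_\Xi\|_2\Big\}.$$

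This is at most $\tau$, because $E\,e_1|f_\Xi(z_1)|\le\pi\|f_\Xi\|_2$.

Symmetrization and contraction [17] give $E\tau\le2n^{-1}E\|\sum_i\zeta_ie_ih_ih_i^{\mathrm T}\|$, with independent random signs $\zeta_i$. Split $e_i=\sum_{l\le L_1}e_{il}$ using independent uniform labels. For each $l$ we have $\Pr(e_{il}=1,z_i\in\cdot)\le\gamma$, so $z_i$ can be redefined on $\{e_{il}=0\}$ to be exactly standard normal. The contraction principle then removes $e_{il}$. It remains to show that, for standard normal $z_i$,

$$E\Big\|\sum_i\zeta_ih_ih_i^{\mathrm T}\Big\|\le C(nk^m)^{1/2}. \tag{A.2}$$

We use Corollary 2 of Tikhomirov [22]. For $n\ge2D$ independent copies $\xi_i$ of a centered isotropic vector in $\mathbb R^D$ whose unit projections have bounded eighth moments, it states that

$$\Big\|\sum_i\xi_i\xi_i^{\mathrm T}-nI\Big\|\le C\big\{\max_i\|\xi_i\|^2+(nD)^{1/2}\big\}$$

with probability at least $1-1/D$. By Gaussian hypercontractivity, it applies to $h_i$ multiplied by an independent sign, with $D\le Ck^m$. Also $\|h(z)\|^2\le C(k+\|z\|^2)^m$, so

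$$E\max_i\|h_i\|^2\le C(k+\log n)^m\le C(nk^m)^{1/2}.$$

Apply Tikhomirov's bound separately to the groups $\zeta_i=1$ and $\zeta_i=-1$, whose sizes differ by $O_P(\sqrt n)$. The norm in (A.2) is then at most $C(nk^m)^{1/2}$ with probability at least $23/24$. The Hoffmann-Jørgensen inequality [17, Proposition 6.8] bounds its expectation by a constant times the sum of this quantile and $E\max_i\|h_i\|^2$. This proves (A.2). ∎

### A.2. Proof of Theorem 1

Let $\Delta_{\mathcal I}$ be the matrix inside the operator norm in (8) at the optimum. Comparing with $(w,g)=(0,0)$ and summing over cells gives

$$\sum_{\mathcal I}\|g_{\mathcal I}\|_2\le1/\lambda,\qquad\sum_{\mathcal I}\|\Delta_{\mathcal I}\|\le\lambda. \tag{A.3}$$

Since $\int\|\nabla g\|^2d\gamma\le2m\|g\|_2^2$, we have $\operatorname{tr}K\le2m/\lambda$. Each round thus adds at most $2m\lambda^{-3}$ directions, and $\dim U\le H+2mH^{21}$ throughout. The number of cells is at most some $n_H$ depending only on $H$ and $m$.

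**Lemma 4.** *For all sufficiently large $H$ there is $C_H$ with the following property. Suppose that $p\ge C_H$, the batch size is $n\ge C_Hp^m$, and the pilot satisfies Lemma 2. If the current subspace has $\ell(\hat\Gamma^{-1/2}U)\ge b_m(\varepsilon)+\delta$, then with conditional probability at least $1/2$,*

$$\|P_{U'}M^{-1}A\|_F^2\ge\lambda^3.$$

**Proof.** Otherwise there is a sequence of counterexamples, indexed by $j$, along which $H\to\infty$, $p/\dim U\to\infty$ and $H^3n_H(p^m/n)^{1/2}\to0$. We show that the conclusion holds with probability tending to one along a subsequence. Most indices $j$ are suppressed.

*(a) The limiting configuration.* Put $\tilde U=MU$, so that the residual matrix is $R_j=A^{\mathrm T}(I-P_{\tilde U})A$. Pass to a subsequence with $R_j\to R$. Then $\|R\|^{1/2}\ge b_m(\varepsilon)+\delta$. Let $r\ge1$ be the rank of $R$, and let $O_j\in\mathbb R^{d\times r}$ contain orthonormal leading eigenvectors of $R_j$. We may assume that $O_j\to O$, whose columns span the range of $R$.

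Write $(I-P_{\tilde U})A=BR_j^{1/2}$, where $B$ has $d$ orthonormal columns in $\tilde U^\perp$, and set $W=B^{\mathrm T}G$. Factor

$$(I-P_U)M^{-1}BO_j=D\Psi,$$

where $D$ has $r$ orthonormal columns in $U^\perp$. The singular values of $\Psi$ lie in $[1/L,L]$. Indeed, for unit $v$ and $u\in U$,

$$\|M^{-1}Bv-u\|\ge L^{-1}\|Bv-Mu\|\ge L^{-1}.$$

Since $M^{-1}\tilde U=U$, we also have $(I-P_U)M^{-1}A=(I-P_U)M^{-1}BR_j^{1/2}$. The leading $r$ eigenvalues of $R_j$ are bounded away from zero, and $U'\perp U$. Therefore

$$\|P_{U'}M^{-1}A\|_F\ge c\|P_{U'}D\|_F. \tag{A.4}$$

Choose $\Omega=(\Omega_1,\Omega_2)$ with $2d$ orthonormal columns in $\tilde U$, such that $P_{\tilde U}A=\Omega_1(I-R_j)^{1/2}$ and $\operatorname{Span}(\Omega)$ contains the columns of $MP_UM^{-1}BO_j$. Set $V=\Omega^{\mathrm T}G$. Then $(Y,S,V,W)$ has the law of Section 2 with parameter $R_j$. By (A.1),

$$D^{\mathrm T}x^\circ=\Psi^{-\mathrm T}O_j^{\mathrm T}W+J_jV+a_j/S$$

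with $J_j$ and $a_j$ bounded. Along a further subsequence, Lemma 1 shows that $(Y,S,V,D^{\mathrm T}x^\circ)$ converges in law to $(T,W^*)$ under the parameter $R$. Here $W^*=N^*O^{\mathrm T}W+J^*V+a^*/S$, with $N^*$ invertible.

Complete $O$ to an orthogonal matrix $(O,O_\perp)$. Then $(W^*,O_\perp^{\mathrm T}W)=W_\theta$ for an admissible $\theta$, and (6) gives $(1-\varepsilon)\Lambda_m(R,\theta)>1$. The block $O_\perp^{\mathrm T}W$ is standard normal and independent of $(T,W^*)$, so it can be integrated out of each polynomial. The argument of Lemma 1 now gives $\beta>0$, $L_2<\infty$ and a continuous family $q_t\in\mathcal Q_m$ of polynomials on $\mathbb R^r$ such that

$$(1-\varepsilon)E\min\{q_T(W^*),L_2\}\ge1+3\beta. \tag{A.5}$$

For a clean observation, $\|x^\circ\|/\sqrt p$ and $\chi/\|x^\circ\|$ tend to one in probability. Moreover, $V=(M^{-1}\Omega)^{\mathrm T}(x^\circ-a_0/S)$, where the columns of $M^{-1}\Omega$ are bounded and lie in $U$. The cells shrink, and Markov's inequality shows that the exterior piece has probability tending to zero. We can therefore assign a nonrandom point $t_{\mathcal I}$ to each cell so that, for a clean observation and its cell $\mathcal I$,

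$$(t_{\mathcal I},D^{\mathrm T}x)\ \Rightarrow\ (T,W^*). \tag{A.6}$$

*(b) Clean observations keep their weight.* Given $S$, the law of $x^\circ$ is $N(a_0/S,M^2)$. By Lemma 2, its Kullback–Leibler divergence from $\gamma$ is at most $C(1+S^{-2})$. Call a clean observation regular if the corresponding likelihood ratio at $x^\circ$ is at most $L_1$.

The positive part of a log likelihood ratio has mean at most the divergence plus one. Applying Markov's inequality given $S$, we can fix an integer $L_1$, independent of $j$, such that a clean observation is irregular with probability at most $\beta/L_2$.

On the regular event, the law of $x^\circ$ is dominated by $L_1\gamma$. So is the law of $x$, because the randomization in Step 1 preserves $\gamma$. Consider a cell $\mathcal I$ whose piece in $U$ has normal probability $\pi_{\mathcal I}$, and let $e_i$ indicate the regular observations in that cell. Lemma 3 applies on $U^\perp$ with $\pi=L_1\pi_{\mathcal I}$.

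Take $u_i=(1-w_i)e_i$, and let $g'$ be the polynomial supplied by Lemma 3. The pair $(w+u,g_{\mathcal I}+g')$ is feasible in (8). Optimality and the triangle inequality give

$$\frac1n\sum_iu_i\le\lambda L_1\pi_{\mathcal I}+\tau_{\mathcal I}/\lambda .$$

Since $\sum_{\mathcal I}\pi_{\mathcal I}=H^2$,

$$\frac1n\sum_{i\text{ regular}}(1-w_i)\le L_1/H+H^3\sum_{\mathcal I}\tau_{\mathcal I}=o_P(1). \tag{A.7}$$

*(c) Two bounds on one average.* Let

$$\Theta=\frac1n\sum_{\mathcal I}\sum_{i\in\mathcal I}w_i\,q_{t_{\mathcal I}}(D^{\mathrm T}x_i).$$

All terms are nonnegative. Keep only the regular observations and truncate the polynomials at $L_2$. Then (A.5)–(A.7) and the law of large numbers give

$$\Theta\ge1+2\beta-o_P(1). \tag{A.8}$$

For an upper bound, note that the polynomials $h_\alpha(D^{\mathrm T}x)$ are orthonormal under $\gamma$. By compactness of $\mathcal Q_m$, we can write $q(D^{\mathrm T}x)-1=h^{\mathrm T}\Xi h$ with $\|\Xi\|_*\le C$, uniformly in $q$. The Gaussian Poincaré inequality, applied to the conditional mean of $g$ given $D^{\mathrm T}x$, gives

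$$\int g\,\{q(D^{\mathrm T}x)-1\}\,d\gamma\le C\Big(\int\|D^{\mathrm T}\nabla g\|^2d\gamma\Big)^{1/2}.$$

Sum over cells, and use $n^{-1}\sum_iw_i\le1$, (A.3) and the Cauchy–Schwarz inequality. This yields

$$\Theta\le1+C\lambda+C\{\lambda^{-1}\operatorname{tr}(D^{\mathrm T}KD)\}^{1/2},$$

with $C$ independent of $j$. By (A.8), $\operatorname{tr}(D^{\mathrm T}KD)\ge c\lambda$ with probability tending to one.

Finally, $K\preceq\lambda^2I+(2m/\lambda)P_{U'}$, so on that event $\|P_{U'}D\|_F^2\ge c\lambda^2$ for large $j$. Since $\lambda\to0$, (A.4) gives the conclusion of the lemma, a contradiction. ∎

To finish the proof of Theorem 1, fix a pilot satisfying Lemma 2. The quantity $\|P_UM^{-1}A\|_F^2$ never decreases and is at most $dL^2$. While the loss is at least $b_m(\varepsilon)+\delta$, each round increases this quantity by at least $\lambda^3$ with conditional probability at least $1/2$. There are $\lambda^{-4}$ rounds, so the probability that the loss never falls below that level is at most

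$$\Pr\{\operatorname{Bin}(\lambda^{-4},1/2)\le dL^2\lambda^{-3}\},$$

which tends to zero as $H\to\infty$. Later rounds and other pilots only enlarge the subspace, and so cannot increase the loss.

The algorithm solves a bounded number of convex programs, each with polynomially many variables, and by (A.3) their domains may be taken bounded. Optimality was used only in (A.3) and (A.7). A solution with nonnegative objective value, within $\lambda/n_H$ of the optimum, satisfies (A.3) and adds at most $\lambda$ to (A.7). Such a solution can be found in polynomial time. ∎

### A.3. Proof of Theorem 2

Hiding a moment-matching law in a random direction is due to [11], and constructing it by duality with nonnegative polynomials appears in [9]. Lower bounds without a finite chi-squared divergence were obtained in [7,10]. We give a direct proof of the version needed here.

Choose $(R,\theta)$ with $\|R\|^{1/2}>b$ and $(1-\varepsilon)\Lambda_m(R,\theta)<1$. This is possible because $b<b_m(\varepsilon-)$.

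**Lemma 5.** *The law of $(T,W_\theta)$ has an $\varepsilon$-contamination $\nu(dt,dw)$ under which $w$ has all moments, and its conditional moments given $t$ are standard normal through order $2m+1$.*

**Proof.** Let $v(t)$ be the maximum in (5), and put $\rho(t)=1+E(\|W_\theta\|^{2m+1}\mid T=t)$. Then $v\le C\rho$ and $E\rho(T)<\infty$. Choose $\beta>0$ so that $c(t)=(1-\varepsilon)v(t)+\beta\rho(t)$ has mean one. On polynomials of degree at most $2m+1$, define

$$\mathcal L_t(f)=c(t)\int f\,d\gamma-(1-\varepsilon)E\{f(W_\theta)\mid T=t\}.$$

The functionals $\mathcal L_t/\rho(t)$ lie in a compact set whose members are at least $\beta$ on $\mathcal Q_m$.

A nonnegative polynomial of degree at most $2m+1$ has degree at most $2m$. By the bipolar theorem, the closed convex cone generated by point evaluations therefore consists of the functionals that are nonnegative on $\mathcal Q_m$. Our compact set lies in its interior, which is also the interior of the cone before taking the closure. It is thus contained in the cone generated by finitely many evaluations.

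Hence each $\mathcal L_t$ is integration against a positive measure $Q_t$ on one fixed finite set. Choosing the masses with least Euclidean norm makes $Q_t$ measurable in $t$. Its expected total mass is $Ec(T)-(1-\varepsilon)=\varepsilon$. Let $\nu$ be $(1-\varepsilon)$ times the clean law plus $\Pr(T\in dt)Q_t(dw)$. Its conditional moments match by construction. All moments are finite because $1/S$ has all moments. ∎

Let $k=p-2d$, and let $B\in\mathbb R^{k\times d}$ be a uniformly random matrix with orthonormal columns. Under $P_B$, draw $(t,w)\sim\nu$ and set

$$x=Bw+(I-BB^{\mathrm T})G',$$

with $G'$ an independent standard normal vector. Under $P_0$, let $t$ have the same marginal and let $x$ be an independent standard normal vector. The observation is $Y$ together with $X=S(V,x)$, where $t=(Y,S,V)$.

The clean component of $P_B$ can be written as

$$X=\begin{pmatrix}0\\Ba\end{pmatrix}+SL_B\begin{pmatrix}V\\G'\end{pmatrix},\qquad L_B=\begin{pmatrix}I&0\\BJ&I+B(N-I)B^{\mathrm T}\end{pmatrix},$$

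with $W=B^{\mathrm T}G'$. After a rotation of the normal vector, this is model (2) with $\Gamma=L_BL_B^{\mathrm T}$. The norms of $L_B$ and $L_B^{-1}$ are bounded in terms of $\theta$ alone, so the observed law belongs to $\mathcal P(\kappa,\varepsilon)$ for large $\kappa$.

**Lemma 6.** *Let $n\le p^{m+1-\eta}$. Uniformly over functions $\phi(t,x)\in[0,1]$, the probability over $B$ that*

$$|E_B\phi-E_0\phi|>\tfrac14\big\{1/n+(\operatorname{var}_0\phi/n)^{1/2}\big\}$$

*decays faster than every power of $p$.*

**Proof.** Fix an integer $s>m$, and let $\nu_t$ be the conditional law of $w$. Put

$$f_t=\sum_{1\le|\alpha|\le2s}\Big(\int h_\alpha\,d\nu_t\Big)h_\alpha,\qquad \varsigma_t=\nu_t-(1+f_t)\gamma,\qquad f_B(t,x)=f_t(B^{\mathrm T}x).$$

The signed measure $\varsigma_t$ annihilates polynomials of degree at most $2s$, and the moments of $|\varsigma_t|$ are integrable in $t$. We have

$$E_B\phi-E_0\phi=E_0(\phi f_B)+\Delta(B),$$

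where $\Delta(B)$ is the integral of $E\phi\{t,Bw+(I-BB^{\mathrm T})G'\}$ against $\varsigma_t(dw)\nu(dt)$.

Only Hermite degrees of at least $2m+2$ occur in $f_t$. Hence

$$|E_0(f_Bf_{B'})|\le C\|B^{\mathrm T}B'\|^{2m+2}.$$

For independent $B$ and $B'$, the right side has $L^s$ norm at most $Cp^{-(m+1)}$. Let $\mathcal E$ be the set of $B$ with $E_0(\phi f_B)>(\operatorname{var}_0\phi/n)^{1/2}/4$, and suppose that it has positive probability. Averaging over $\mathcal E$, and using the Cauchy–Schwarz and Hölder inequalities, we get

$$\frac1{16n}\le E\{E_0(f_Bf_{B'})\mid B,B'\in\mathcal E\}\le Cp^{-(m+1)}\Pr(\mathcal E)^{-2/s}.$$

Thus $\Pr(\mathcal E)\le Cp^{-\eta s/2}$. The lower tail is treated in the same way.

Now expand $E\Delta(B)^2$ using two copies $(t,w,x)$ and $(t',w',x')$ that share $B$. For fixed $w,w'$, the pair $(x,x')$ is invariant in law under simultaneous orthogonal transformations. Its Gram matrix is $\operatorname{Gram}(w,w')+\mathcal W$, where $\mathcal W$ is a $2\times2$ Wishart matrix with $k-d$ degrees of freedom. Consequently,

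$$E\{\phi(t,x)\phi(t',x')\}=\Phi_{t,t'}\{\operatorname{Gram}(w,w')\},\qquad\Phi_{t,t'}(\Xi)=E\psi_{t,t'}(\Xi+\mathcal W),$$

for some function $\psi_{t,t'}$ with values in $[0,1]$.

A $2\times2$ Wishart density with $l$ degrees of freedom has score $\{(l-3)\mathcal W^{-1}-I\}/2$. Its entries have mean zero and variance $O(1/l)$, so the gradient of the density has $L^1$ norm $O(l^{-1/2})$. Write $\mathcal W$ as a sum of $s$ independent Wishart matrices, each with at least $\lfloor(k-d)/s\rfloor$ degrees of freedom, and place one derivative on each convolution factor. All derivatives of $\Phi_{t,t'}$ of order $s$ are then bounded by $Cp^{-s/2}$.

The Taylor polynomial of $\Phi_{t,t'}$ at zero of degree $s-1$, evaluated at the Gram matrix, has degree less than $2s$ in $w$. It is therefore annihilated by $\varsigma_t$. The remainder is at most $Cp^{-s/2}(\|w\|^2+\|w'\|^2)^s$. It follows that $E\Delta(B)^2\le Cp^{-s/2}$, and

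$$\Pr\{|\Delta(B)|>1/(4n)\}\le Cn^2p^{-s/2}.$$

Since $s$ is arbitrary, the lemma follows. ∎

Outside the exceptional event, $E_0\phi$ is a valid oracle answer. To check this, let $v=E_B\phi$ and $e=|v-E_0\phi|$. Then $\operatorname{var}_0\phi\le v(1-v)+e$ and $(e/n)^{1/2}\le(e+1/n)/2$, which give $7e\le3/n+2\{v(1-v)/n\}^{1/2}$.

Let the oracle return $E_0\phi$ whenever that is valid. Fix the algorithm's random choices, and apply Lemma 6 to the polynomially many queries it makes when every answer is $E_0\phi$. With probability tending to one, its output equals a subspace that does not depend on $B$.

Enlarge this subspace to $\mathbb R^{2d}\times\mathcal U_0$, where $\dim\mathcal U_0=o(p)$. Then $\|B^{\mathrm T}P_{\mathcal U_0}\|=o_P(1)$. On the standardized scale the enlarged subspace is

$$L_B^{\mathrm T}(\mathbb R^{2d}\times\mathcal U_0)=\mathbb R^{2d}\times\{u+B(N-I)^{\mathrm T}B^{\mathrm T}u:\ u\in\mathcal U_0\}.$$

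The second factor is asymptotically orthogonal to $B$. The last $k$ rows of the index matrix are $BR^{1/2}$, so the loss is at least $\|R\|^{1/2}-o_P(1)$. Averaging over $B$ gives a fixed sequence of laws with the required property. ∎

### A.4. Proofs for Section 5

**Proof of Corollary 1.** Take $R=\operatorname{diag}(1,0,\ldots,0)$, $N=\operatorname{diag}(\rho,1,\ldots,1)$, $J=0$ and $a=0$. The last $d-1$ coordinates of $W$ integrate out. Bounding the largest eigenvalue in (7) by the trace gives

$$\Lambda_m(R,\theta)\le E\|h(\rho W_1)\|^2\to c_m\qquad(\rho\to0).$$

This proves the first claim.

For the second, if $R>0$ then $W_\theta$ is a function of $T$, and (7) gives $\Lambda_m=E\|h(W_\theta)\|^2$. For $m\ge2$,

$$\|h(w)\|^2\ge1+w^2+(w^2-1)^2/2=(3+w^4)/2\ge3/2.$$

So only $R=0$ is feasible in (6) when $\varepsilon<1/3$. ∎

**Proof of Corollary 2.** The case $m=1$ follows from Corollary 1. If $2m<k^*$, some $R\ne0$ has $\Lambda_m\{R,(I,0,0)\}=1$, and $b_m$ is bounded away from zero.

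Conversely, let $m\ge2$ and suppose that $b_m(0+)>0$. There are $(R_j,\theta_j)$ with $R_j\to R\ne0$ and $\Lambda_m(R_j,\theta_j)\to1$. The choice $q(w)=\|w\|^2/d$ shows that the $\theta_j$ are bounded. By Lemma 1, a limit point $\theta$, possibly with singular $N$, has $\Lambda_m(R,\theta)=1$. Almost surely, therefore, the functional

$$\mathcal L_T(f)=\int f\,d\gamma-E\{f(W_\theta)\mid T\}$$

is nonnegative on $\mathcal Q_m$ and vanishes on constants.

If $\deg f<2m$, then for each $\beta>0$ we have $|f|\le C_\beta+\beta\|w\|^{2m}$. Hence $\mathcal L_T(f)=0$. Since $m\ge2$, this covers the first two moments. Averaging given $(S,V)$ shows that $JV+a/S=0$ and $NN^{\mathrm T}=I$.

Thus $W_\theta=NW$ is standard normal, and $E\mathcal L_T(q)=0$ for every $q\in\mathcal Q_m$. Nonnegativity forces $\mathcal L_T(q)=0$ almost surely. As $\mathcal Q_m$ spans the polynomials of degree at most $2m$, all conditional moments of $W$ through that order are standard normal. Hence $k^*>2m$. ∎

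**Proof of Theorem 3.** Enlarging $\kappa$ if necessary, we may assume the conditions of Theorem 1. By that theorem and Corollary 2, for each $\beta>0$ there is $\varepsilon_0\le\beta$, independent of $\kappa$, for which we can obtain a subspace $\mathcal U$ with loss at most $\beta$ with probability at least $1-\beta$. Its dimension $k$ is bounded, and we may assume that $k\ge2d+1$.

Let $X'$ be orthonormal coordinates of $P_{\mathcal U}X$, and let $X''$ be an independent copy. For a $k\times k$ matrix $D$, define under the clean law

$$\psi_D(t,u)=E\exp\{\mathrm itY+\mathrm iu^{\mathrm T}D(X'-X'')\},$$

$$\Delta(D)=\sup_{\|u\|=1}|\psi_D(0,u)-\tfrac12|+\sup\frac{|\psi_D(t,u)-\psi_D(t,u')|}{1+|t|+\|u\|}.$$

The second supremum runs over $t$ and over vectors $u,u'$ with equal norms and equal first $d$ coordinates.

Contamination changes $\psi_D$ by at most $4\varepsilon_0$. Large frequencies contribute little to $\Delta$, and on bounded sets $\psi_D(t,u)$ has a modulus of continuity in $(D,t,u)$ that does not depend on $p$. A search over finite grids, using a bounded number of fresh observations, therefore minimizes $\Delta$ over any fixed ball to within $C\beta$, with probability at least $1-\beta$. Here $C$ is absolute. We return the span of the directions in $\mathcal U$ given by the first $d$ rows of the selected matrix, completed to dimension $d$ if necessary.

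It suffices to show that, on these events, the loss tends to zero along every sequence of instances with $\beta\to0$. Both $k$ and $\kappa$ may vary along the sequence.

Write $X'=\mu'+S\Gamma'^{1/2}G_0$ with $G_0$ standard normal. A rotation within $O(\beta)$ of the identity carries $\operatorname{Span}(A)$ into $\Gamma^{1/2}\mathcal U$. There is thus a standard normal $G_1\in\mathbb R^k$ such that $(Y,SG_1)$ follows model (2) exactly and $E\{u^{\mathrm T}(G_1-G_0)\}^2\le C\beta^2\|u\|^2$. Whenever $D\Gamma'^{1/2}$ is bounded, replacing $G_0$ by $G_1$ changes $\Delta(D)$ by $o(1)$.

The function $\varphi(r)=E\exp(-S^2r^2/2)$ is positive and decreases strictly from one to zero. Let $\varphi(r_0)^2=1/2$. Choose $D$ so that $D\Gamma'^{1/2}$ is $r_0$ times an orthogonal matrix sending the central space of $(Y,SG_1)$ to the first $d$ coordinates. Then $\Delta(D)=o(1)$, and we take the search ball large enough to contain this $D$.

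The selected matrix therefore also has $\Delta(D)=o(1)$. Since $\psi_D(0,u)=\varphi(\|\Gamma'^{1/2}D^{\mathrm T}u\|)^2$, all singular values of $D\Gamma'^{1/2}$ tend to $r_0$. Absorb its orthogonal polar factor into $G_1$. Restrict to a space of dimension $2d+1$ containing the first $d$ coordinates and the central space, and pass to a convergent subsequence.

In the limit we obtain a standardized model (2) in $\mathbb R^{2d+1}$. Dividing by the positive radial factor $\varphi$ shows that its joint characteristic function is invariant under every orthogonal map fixing the first $d$ coordinates. The orthogonal complement of its central space is then invariant under these maps too. That complement has dimension $d+1$, so it meets the span of the last $d+1$ coordinates nontrivially, and by invariance it equals that span. The central space is therefore spanned by the first $d$ coordinates, and the loss tends to zero. ∎
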